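# Sharp Normal Approximation and Large Deviations near the Root for Quasi-Linear Robbins-Monro Processes

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Let $G(\cdot;x)$, $x\in R$, be distribution functions which depend measurably on $x$ and have finite means $\mu(x)$. A Robbins-Monro process (RMP) starts from a square integrable $X_1$ and moves by the rule
$$X_{n+1}=X_n-a_nY_n,\qquad a_n=a/n,\tag{1.1}$$
where $a>0$ and, given $X_1,\dots,X_n$, the observation $Y_n$ is drawn from $G(\cdot;X_n)$. The scheme goes back to [17]. Its purpose is to locate a root of $\mu$, which we place at $0$. Let $\beta=\mu'(0)$, let $\sigma^2$ be the variance of $G(\cdot;0)$, and put
$$\lambda=a\beta,\qquad \alpha=\frac{a^2\sigma^2}{2\lambda-1},\qquad \Delta_n=\sup_y\big|Pr(\sqrt n\,X_{n+1}\le y)-\Phi(y/\sqrt\alpha)\big|,$$
where $\Phi$ is the standard normal distribution function. We always suppose that $\lambda>\frac12$ and $\sigma^2>0$. The process is called *quasi-linear* if there are positive constants $\gamma_1,\gamma_2$ with
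$$\gamma_1\le\mu(x)/x\le\gamma_2,\qquad x\ne0.\tag{1.2}$$

Woodroofe [18] proved that $\Delta_n=O(n^{-1/2}\log n)$ for a quasi-linear RMP with $a\gamma_1>\frac12$, $\lambda\ge1$ and $\mu(x)=\beta x+O(x^2)$. He required bounded variances, a third moment at the root only, and a Lipschitz condition at the root on the characteristic functions. Under exponential moments he also bounded $n^{-1}\log Pr(X_{n+1}\le-\varepsilon)$ from above, and asked whether this quantity converges. We improve his normal approximation in two ways.

Section 3 determines its best order, under hypotheses weaker than his. The order is $n^{-1/2}$ for $\lambda>1$ and $n^{1/2-\lambda}$ for $\frac12<\lambda<1$. For $\lambda=1$ the logarithm can be present, but it is due to the mean alone, and centering restores the order $n^{-1/2}$.

Section 4 replaces the absolute error by a relative error, on a range which reaches deviations of fixed size. Suppose that the process is quasi-linear with $a\gamma_1>1$, that $X_1$ and the errors have bounded exponential moments, and that the cumulant generating function of $G(\cdot;x)$ is smooth near the origin. We construct a function $I$ and an $\varepsilon>0$ for which
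$$Pr(X_{n+1}\ge x)=\Big(1-\Phi\big(\sqrt{2nI(x)}\big)\Big)\big(1+O(x+n^{-1/2})\big)\tag{1.3}$$
uniformly in $0\le x\le\varepsilon$. For fixed $x\in(0,\varepsilon]$ with $G(\cdot;x)$ non-lattice, we also obtain the exact asymptotic value of the probability. These results extend the theorems of Cramér and Petrov ([15], Chapter VIII) and of Bahadur and Rao [1] to a nonlinear regression function and state-dependent errors. Under the hypotheses just listed, they answer Woodroofe's question for small deviations.

The order $n^{-1/2}$ is known in more regular models. Bolthausen [3] and Renz [16] obtained it for classes of martingales whose conditional moments are controlled beyond the third order, and Dippon [7] derived Edgeworth expansions for stochastic approximation under higher moment and smoothness conditions. Wasserstein bounds for the last iterate are given in [11] and [14]. In Section 3 the errors need have only two moments away from the root, and their law need not be continuous in $x$.

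For large deviations, [8] and [13] prove principles for the paths of stochastic approximations, and [10] treats nonlinear urns. These are statements about logarithms of probabilities. Relative errors in moderate ranges are obtained in [9] for martingales, with applications to linear recursions, and in [4] for averages of a recursion with constant step. We know of no earlier result of the form (1.3) for a general nonlinear RMP.

Several of our tools are borrowed. Lemma 2.2 uses Lindeberg's replacement method, together with Bolthausen's device [3] of bounding intermediate concentration functions by the final error. The change of measure in Section 4 is Cramér's. The construction of a rate function from an unstable manifold is familiar for small-noise diffusions [6].

## Section 2. Preliminaries

The letters $c,C$ denote positive constants which may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Fix an integer $m>\max(\lambda,1)$ and put
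$$\beta_{nk}=\prod_{j=k+1}^n\Big(1-\frac\lambda j\Big),\quad w_{nk}=\sqrt n\,a_k\beta_{nk},\quad \tau_{nk}^2=\sum_{j=k}^nw_{nj}^2,\quad \kappa=\min(\lambda,1)-\tfrac12 .$$
Taking logarithms gives $\beta_{nk}=(k/n)^\lambda e^{O(1/k)}$ for $m-1\le k\le n$. Hence, for $m\le k\le n$,
$$w_{nk}\asymp n^{-1/2}(k/n)^{\lambda-1},\qquad \tau_{nk}^2\ge c\,\frac{n-k+1}n,\qquad \sigma^2\tau_{nm}^2=\alpha+O(n^{-\kappa}).\tag{2.1}$$
Both $\max_kw_{nk}$ and $\sqrt n\,\beta_{n,m-1}$ are $O(n^{-\kappa})$. For $0\le r<1$, splitting the sum at $n/2$ gives
$$\sum_{k=1}^nk^p(n-k+1)^{-r}\le C\begin{cases}n^{p+1-r},&p>-1,\\ n^{-r}(1+\log n),&p=-1,\\ n^{-r},&p<-1.\end{cases}\tag{2.2}$$
We also use a form of Chung's lemma [5], which follows by induction from $1-r/k\le(1+1/k)^{-r}$. If $0\le r<p<l$ and $0\le y_{k+1}\le(1-p/k)y_k+Ak^{-1-r}$ for $k\ge l$, where $A\ge0$, then
$$k^ry_k\le\max\{l^ry_l,\ A/(p-r)\},\qquad k\ge l.\tag{2.3}$$

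For the rest of this section fix $K\ge1$ and $0<\delta\le1$; constants depend on these two numbers only. Let $F$ and $F^0$ be distributions with mean zero and characteristic functions $\hat F$ and $\hat F^0$. For $\omega\ge0$, call $F$ *$\omega$-close* to $F^0$ if $\int z^2dF\le K$, $\int z^2dF^0\ge1/K$, $\int|z|^3dF^0\le K$, and
$$|\hat F(t)-\hat F^0(t)|\le K(\omega t^2+|t|^{3+\delta}),\qquad t\in R.\tag{2.4}$$

**Lemma 2.1.** *If $F$ is $\omega$-close to $F^0$, then their variances differ by at most $2K\omega$, and*
$$\int\min(z^2,|z|^3/L)\,dF\le C(\omega+1/L),\qquad L\ge1.$$

*Proof.* For the first assertion divide (2.4) by $t^2$ and let $t\to0$. Next put $\Lambda(l)=\int\min(z^2,z^4/l^2)\,dF$, and define $\Lambda^0$ likewise. Since $\cos z-1+z^2/2\asymp\min(z^2,z^4)$, the first assertion and (2.4) at $t=1/l$ give
$$\Lambda(l)\le C\big(\Lambda^0(l)+\omega+l^{-1-\delta}\big).$$
As $\Lambda^0(L)\le K/L$, it follows that $\int_{|z|>L}z^2dF\le C(\omega+1/L)$. Now let $l$ run through $1,2,4,\dots$. We have $\sum_ll\min(z^2,z^4/l^2)\le C|z|^3$, so that $\sum_l l\Lambda^0(l)\le C$. Therefore
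$$\int_{|z|\le L}|z|^3dF\le1+\sum_{l\le L}2l\Lambda(l)\le C(1+\omega L).\qquad\square$$

Both later sections rest on the next lemma. Let $\mathcal F_1\subset\dots\subset\mathcal F_{N+1}$ be $\sigma$-fields, and let
$$U_{k+1}=U_k+r_k+w_k\xi_k,\qquad 1\le k\le N.$$
Here $U_k$ and $r_k$ are $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and the $w_k$ are positive constants with $1/K\le\sum w_k^2\le K$. Suppose that the conditional distribution $F_k$ of $\xi_k$ given $\mathcal F_k$ is $\omega_k$-close to a non-random distribution $F_k^0$ of variance $\sigma_k^2$, where $\omega_k$ is $\mathcal F_k$-measurable. Put $\tau_k^2=\sum_{i\ge k}w_i^2$ and $v^2=\sum w_k^2\sigma_k^2$.

**Lemma 2.2.** *Let $w$ satisfy*
$$w\ge\max_kw_k,\qquad w\ge E|U_1|,\qquad w\ge\sum_kw_k^2\|\omega_k\|_2\,\tau_k^{-15/8},\tag{2.5}$$
$$w\ge\sum_k\tau_k^{-1}E|r_k|.\tag{2.6}$$
*Then $\Delta=\sup_y|Pr(U_{N+1}\le y)-\Phi(y/v)|\le Cw$. If $Er_k=0$ and $\sum_{i\ge k}E|r_i|\le K\tau_k^2$ for all $k$, then (2.6) may be replaced by*
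$$w\ge\sum_k\tau_k^{-1}E\Big[|r_k|\min\Big(1,\frac{|U_k|+|r_k|+w_k}{\tau_k}\Big)\Big].\tag{2.7}$$

*Proof.* Let $T\ge1$ be a large number, to be chosen at the end. The constants below do not depend on it. We may suppose that $Tw\le1$. Let $\zeta$ have density proportional to $z^{-6}\sin^6(z/6)$, so that its characteristic function is $C^3$ and vanishes outside $[-1,1]$. Let $\eta_k$ have distribution $F_k^0$. Take these variables independent of each other and of $\mathcal F_{N+1}$. Fix $y$, and for $0\le k\le N$ put
$$W_k=Tw\zeta+\sum_{i>k}w_i\eta_i,\qquad f_k(u)=Pr(u+W_k\le y),$$
$$s_k^2=T^2w^2+\sum_{i>k}w_i^2,\qquad d_k(u)=1+|u-y|/s_k .$$
Then $s_k\le C$, $s_0\ge c$, and $s_k\ge\tau_k$ for $k\ge1$.

*Smoothness of $f_k$.* For $|t|\le c$ the function $\log\hat F_i^0(t)$ has real part at most $-ct^2$, first derivative $O(|t|)$, and bounded second and third derivatives. The characteristic function $g_k$ of $W_k$ vanishes for $|t|>1/(Tw)$. So for large $T$,
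$$|g_k^{(j)}(t)|\le Cs_k^j\exp(-cs_k^2t^2),\qquad 0\le j\le3.$$
Fourier inversion and three integrations by parts give
$$|f_k^{(j)}(u)|\le Cs_k^{-j}d_k(u)^{-3},\qquad j=1,2,3.\tag{2.8}$$

*One replacement.* Put $\Psi_k(u)=\int f_k(u+w_kz)\,(F_k-F_k^0)(dz)$. Abbreviate $q=w_k/s_k\le1$, $d=d_k(u)$ and $\omega=\omega_k$. By the inversion formula and (2.4),
$$|\Psi_k(u)|\le\int|g_k(t)|\,|\hat F_k(w_kt)-\hat F_k^0(w_kt)|\frac{dt}{|t|}\le Cq^2(\omega+q^{1+\delta}).\tag{2.9}$$

For a second bound, expand $f_k(u+w_kz)$ to second order in $z$, and let $L=d/q$. If $|z|\le L/2$, then $d_k\ge d/2$ between $u$ and $u+w_kz$, so the remainder is at most $C|z|^3/L^3$ by (2.8). If $|z|>L/2$, we bound its terms separately and obtain $Cz^2/L^2$. The constant and linear terms contribute nothing to $\Psi_k$, and the quadratic term contributes at most $Cq^2d^{-3}\omega$. Thus Lemma 2.1 gives
$$|\Psi_k(u)|\le Cq^2(\omega+q)d^{-2}.\tag{2.10}$$
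Take the geometric mean of (2.9) and (2.10) with weights $\frac14$ and $\frac34$. Considering $\omega\ge q$ and $\omega<q$ separately, we find
$$|\Psi_k(u)|\le Cq^2\big(\omega+\omega^{1/4}q^{3/4}+q^{1+\delta/4}\big)d^{-3/2}.\tag{2.11}$$

*Concentration of $U_k$.* Under either set of hypotheses, $\sum_{i\ge k}E|r_i|\le Ks_k^2$. Given $\mathcal F_k$, the event $|\sum_{i\ge k}w_i\xi_i|\le\sqrt{2K}s_k$ has probability at least $\frac12$. Hence, for $b\ge1$,
$$\tfrac12Pr(|U_k-y|\le bs_k)\le Pr\big(|U_{N+1}-y|\le(b+1+\sqrt{2K})s_k\big)+Pr\Big(\sum_{i\ge k}|r_i|>s_k\Big)\le Cbs_k+2\Delta .$$
The last member is at most $CMbs_k$, where $M=1+\Delta/(Tw)$. Consequently $E\,d_k(U_k)^{-3/2}\le CMs_k$. Apply Hölder's inequality to (2.11) and use $qs_k\le w$ to get
$$\begin{aligned}E|\Psi_k(U_k)|&\le CMq^2\big(\|\omega_k\|_2s_k^{1/2}+\|\omega_k\|_2^{1/4}q^{3/4}s_k^{7/8}+q^{1+\delta/4}s_k\big)\\&\le CMq^2\big((\|\omega_k\|_2+w)s_k^{1/8}+wq^{\delta/4}\big).\end{aligned}$$
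Since $s_{k-1}^2-s_k^2=w_k^2\le s_k^2$, comparison with an integral shows that $\sum w_k^2s_k^{-15/8}\le C$ and $\sum w_k^2s_k^{-2-\delta/4}\le Cw^{-\delta/4}$. By (2.5), therefore, $\sum E|\Psi_k(U_k)|\le CMw$.

*Summation.* We have
$$Ef_k(U_{k+1})-Ef_{k-1}(U_k)=E\Psi_k(U_k)+E\big[f_k(U_k+w_k\xi_k+r_k)-f_k(U_k+w_k\xi_k)\big].$$
Under (2.6), the last terms sum to $O(w)$ by (2.8). Under (2.7) they do so as well: subtract $f_k'(0)Er_k=0$, use $|f_k'(u)-f_k'(0)|\le C\tau_k^{-1}\min(1,|u|/\tau_k)$, and note that $E(|\xi_k|\mid\mathcal F_k)\le C$. Also $|Ef_0(U_1)-f_0(0)|\le Cw$. Thus
$$|Pr(U_{N+1}+Tw\zeta\le y)-Pr(W_0\le y)|\le CMw .$$
By the Berry-Esseen theorem, the distribution function of $\sum w_k\eta_k$ is within $Cw$ of $\Phi(\cdot/v)$. The smoothing inequality ([2], Section 12) bounds $\Delta$ by $CTw$ plus a constant times the corresponding distance after both laws are convolved with that of $Tw\zeta$. So
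$$\Delta\le C(Mw+Tw)=C(1+T)w+C\Delta/T.$$
It remains to take $T\ge2C$. $\square$

## Section 3. Normal Approximation

Let $F(\cdot;x)$ be the conditional distribution of $Z_n=Y_n-\mu(X_n)$ given $X_n=x$. Denote its variance by $\sigma^2(x)$ and its characteristic function by $\varphi(t;x)$. In this section we assume that
$$\sup_x\sigma^2(x)<\infty,\qquad\int|z|^3F(dz;0)<\infty,\tag{3.1}$$
and that, for some $h>0$ and $0<\delta\le1$,
$$|\varphi(t;x)-\varphi(t;0)|\le C(t^2|x|+|t|^{3+\delta}),\qquad|t|\le h,\ x\in R.\tag{3.2}$$
Since $|\varphi|\le1$, (3.2) extends to all $t$ with a larger constant. Thus $F(\cdot;x)$ is $|x|$-close to $F(\cdot;0)$ for a suitable $K$.

Woodroofe assumed (3.1) and the inequality $|\log\varphi(t;x)-\log\varphi(t;0)|\le Ct^2|x|$ for small $t$. The latter implies (3.2) without its last term, and he showed by example that it permits infinite third moments at every $x\ne0$.

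The last term in (3.2) admits families which are not even continuous at $0$. It suffices, for instance, that the absolute moments of some order greater than three be bounded, that $\sigma^2(x)=\sigma^2+O(|x|)$, and that the third moment be Hölder continuous at $0$. This follows from Taylor's formula and the inequality $|t||x|^b\le|x|+|t|^{1/(1-b)}$ for $0<b<1$.

Put $\rho(x)=\mu(x)-\beta x$, $\bar g_k=E|\rho(X_k)|$ and $v_k^2=EX_k^2$.

**Theorem 3.1.** *If an RMP satisfies (3.1) and (3.2), then for $n\ge m$*
$$\Delta_n\le C(1+v_m)n^{-\kappa}+C\sum_{k=m}^n\big(w_{nk}^2v_k\tau_{nk}^{-15/8}+w_{nk}\bar g_k\tau_{nk}^{-1}\big).\tag{3.3}$$

Theorem 3.1 of [18] requires $\lambda\ge1$ and has $\tau_{nk}^{-2}$ in place of $\tau_{nk}^{-15/8}$. The gain is that $\sum_k w_{nk}^2\tau_{nk}^{-15/8}$ stays bounded. It has the following consequence.

**Theorem 3.2.** *Let a quasi-linear RMP satisfy (3.1), (3.2), $a\gamma_1>\frac12$, and $|\rho(x)|\le Cx^2$ for all $x$. Then*
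$$\Delta_n\le Cn^{-1/2}\ \text{ if }\lambda>1,\qquad\Delta_n\le Cn^{1/2-\lambda}\ \text{ if }\tfrac12<\lambda<1.$$
*If $\lambda=1$, then*
$$\sup_y\big|Pr\big(\sqrt n(X_{n+1}-EX_{n+1})\le y\big)-\Phi(y/\sqrt\alpha)\big|\le Cn^{-1/2}.\tag{3.4}$$

**Corollary 3.1.** *If, in Theorem 3.2, $\lambda=1$ and $\rho(x)/x^2\to b$ as $x\to0$, then*
$$\frac{\sqrt n}{\log n}\,\Delta_n\to a|b|\sqrt{\alpha/2\pi}.$$

*Proof of Theorem 3.1.* We may suppose that the right side of (3.3) is finite. Put $U_k=\sqrt n\,\beta_{n,k-1}X_k$ for $m\le k\le n+1$. By (1.1),
$$U_{k+1}=U_k+r_k-w_{nk}Z_k,\qquad r_k=-w_{nk}\rho(X_k).\tag{3.5}$$
Apply Lemma 2.2 with $\xi_k=-Z_k$, with $\omega_k=|X_k|$, and with $w$ equal to the right side of (3.3). By (2.1), replacing the variance $\sigma^2\tau_{nm}^2$ by $\alpha$ costs $O(n^{-\kappa})$. $\square$

*Proof of Theorem 3.2.* Take $m$ large. For $k\ge m$ we can write
$$X_{k+1}=A_kX_k-a_kZ_k,\qquad 0\le A_k\le1-a\gamma_1/k,\tag{3.6}$$
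where $A_k$ is a function of $X_k$. As $2a\gamma_1>1$, (2.3) gives $v_k^2\le C/k$, and so $\bar g_k\le C/k$. By (2.1), the two sums in (3.3) are at most
$$Cn^{31/16-2\lambda}\sum_k k^{2\lambda-5/2}(n-k+1)^{-15/16}\quad\text{and}\quad Cn^{1-\lambda}\sum_k k^{\lambda-2}(n-k+1)^{-1/2}.$$
By (2.2), the first is $O(n^{-\kappa})$ for every $\lambda>\frac12$. The second is $O(n^{-\kappa})$ for $\lambda\ne1$, and $O(n^{-1/2}\log n)$ for $\lambda=1$. Only (3.4) remains.

Because $X_k$ may lack a third moment, we split it. Let $Z_k'$ be $Z_k1\{|Z_k|\le\sqrt k\}$ less its conditional mean, and let $Z_k''=Z_k-Z_k'$. Both have bounded conditional variances. Lemma 2.1, with $L=\sqrt k$ and $\omega=|X_k|$, gives $E|Z_k'|^3\le C$ and $E(Z_k'')^2\le Ck^{-1/2}$.

Define $X_k'$ and $X_k''$ by the recursion (3.6), with the same $A_k$, with the errors $Z'_k$ and $Z''_k$, and with initial values $X_m'=0$ and $X_m''=X_m$. Then $X_k=X_k'+X_k''$ and $E(X_k')^2\le C/k$. From $|u+z|^3\le|u|^3+3u|u|z+3|u|z^2+|z|^3$ we obtain
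$$E|X_{k+1}'|^3\le(1-a\gamma_1/k)^3E|X_k'|^3+Ck^{-5/2}.$$
Also $E(X''_{k+1})^2\le(1-a\gamma_1/k)^2E(X_k'')^2+Ck^{-5/2}$. So (2.3) yields an $\eta>0$ with
$$E|X_k'|^3\le Ck^{-3/2},\qquad E(X_k'')^2\le Ck^{-1-\eta}.\tag{3.7}$$

Now let $\lambda=1$, so that $\beta_{nk}=k/n$ and $w_{nk}=a/\sqrt n$. We apply the second part of Lemma 2.2 to $\bar U_k=U_k-EU_k$ and $\bar r_k=r_k-Er_k$, with $w=Cn^{-1/2}$. Condition (2.5) holds as before. Since $E|\bar r_k|\le Cn^{-1/2}/k$, we have $\sum_{i\ge k}E|\bar r_i|\le C\tau_{nk}^2$, and the terms of (2.7) with $k>n/2$ sum to $O(n^{-1/2})$.

For $k\le n/2$ we have $\tau_{nk}\ge c$. Put $l=k/\sqrt n$. Using $|\rho(x)|\le C\min(x^2,|x|)$, we find
$$|\bar r_k|\le Cn^{-1/2}(X_k^2+1/k),\qquad|\bar U_k|+|\bar r_k|+w_{nk}\le C\big(l|X_k|+\sqrt{k/n}\big).$$
Moreover $X_k^2\min(1,l|X_k|)\le8l|X_k'|^3+4(X_k'')^2$. By (3.7), the $k$th term of (2.7) is therefore at most
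$$Cn^{-1/2}\big((kn)^{-1/2}+k^{-1-\eta}\big).$$
These terms also sum to $O(n^{-1/2})$, which proves (3.4). $\square$

*Proof of Corollary 3.1.* We saw above that $\Delta_n\to0$, and (3.7) shows that the variables $kX_k^2$ are uniformly integrable. Hence $kE\rho(X_k)\to b\alpha$. Taking expectations in (3.5) gives
$$\sqrt n\,EX_{n+1}=-(ab\alpha+o(1))n^{-1/2}\log n.$$
A shift by $t\to0$ moves $\Phi(\cdot/\sqrt\alpha)$ a uniform distance $(1+o(1))|t|/\sqrt{2\pi\alpha}$. The corollary now follows from (3.4). $\square$

The orders in Theorem 3.2 are attained already when $\mu(x)=\beta x$ and the errors are independent and identically distributed. For $\lambda<1$, take normal errors and $X_1=1$. Then $\sqrt nX_{n+1}$ is normal with a mean of exact order $n^{1/2-\lambda}$. For $\lambda\ge1$, take $X_1=0$ and bounded errors with nonzero third moment. Replacing the errors one at a time by normal ones shows that $|E\Phi(\sqrt nX_{n+1})-\frac12|\asymp\sum_kw_{nk}^3\asymp n^{-1/2}$ for large $n$, and the left side is at most $\Delta_n$.

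## Section 4. Large Deviations

Throughout this section the RMP is quasi-linear with
$$a\gamma_1>1,\tag{4.1}$$
and there is an $h>0$ for which
$$\sup_x\int e^{h|z|}F(dz;x)<\infty,\qquad Ee^{h|X_1|}<\infty.\tag{4.2}$$
We also assume that
$$H(x,\theta)=\log\int e^{-a\theta y}G(dy;x)\quad\text{is of class }C^4\text{ near }(0,0).\tag{4.3}$$
For example, the observation at $x$ may be $\mu(x)+\sigma(x)\zeta$, where $\zeta$ is standardized and has an exponential moment, $\sigma(\cdot)$ is bounded, and $\mu$ and $\sigma(\cdot)$ are $C^4$ near $0$.

Subscripts on $H$ denote partial derivatives. Note that $\lambda\ge a\gamma_1>1$ and $H(x,0)=0$. For small $\theta$, uniformly in $x\in R$,
$$H(x,\theta)=-a\theta\mu(x)+O(\theta^2),\qquad H_\theta(x,\theta)=-a\mu(x)+O(|\theta|).\tag{4.4}$$

**Lemma 4.1.** *Near $0$ there is exactly one $C^4$ function $I$ with*
$$I(x)+H(x,I'(x))=0,\qquad I(0)=I'(0)=0,\qquad I''(0)=1/\alpha.\tag{4.5}$$
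*For small $x\ge0$, the solution of $\chi'=H_\theta(\chi,I'(\chi))$, $\chi(0)=x$, satisfies $\chi(s)\asymp xe^{(\lambda-1)s}$ for $s\le0$. With $\vartheta=I'(\chi)$ it solves*
$$\chi'=H_\theta(\chi,\vartheta),\qquad\vartheta'=-\vartheta-H_x(\chi,\vartheta).\tag{4.6}$$

*Proof.* The vector field in (4.6) is $C^3$ and vanishes at the origin. Its Jacobian there has rows $(-\lambda,a^2\sigma^2)$ and $(0,\lambda-1)$. The origin is thus a saddle, with unstable direction $(\alpha,1)$. By the unstable manifold theorem ([12], Chapter IX), the nearby orbits which approach it as $s\to-\infty$ form a $C^3$ graph $\theta=J(x)$ with $J(0)=0$ and $J'(0)=1/\alpha$.

Put $I(x)=\int_0^xJ$. Along these orbits $\frac d{ds}H(\chi,\vartheta)=-\vartheta\chi'=-\frac d{ds}I(\chi)$, which gives (4.5). The estimate of $\chi$ follows from $H_\theta(x,I'(x))=(\lambda-1)x+O(x^2)$. Conversely, differentiating (4.5) shows that the graph of $I'$ is invariant for any solution $I$. The same estimate then places this graph in the unstable manifold. $\square$

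**Theorem 4.1.** *Let a quasi-linear RMP satisfy (4.1), (4.2) and (4.3). There are $\varepsilon>0$ and $C$ such that, for all $n\ge1$ and $0\le x\le\varepsilon$,*
$$\left|\frac{Pr(X_{n+1}\ge x)}{1-\Phi\big(\sqrt{2nI(x)}\big)}-1\right|\le C\big(x+n^{-1/2}\big).$$

Since $I(x)=x^2/(2\alpha)+O(x^3)$, the usual estimates of the normal tail give the following.

**Corollary 4.1.** *Under the same hypotheses, as $n\to\infty$,*
$$Pr\big(\sqrt nX_{n+1}\ge y\sqrt\alpha\big)=(1-\Phi(y))\Big(1+O\Big(\frac{1+y^3}{\sqrt n}\Big)\Big)$$
*uniformly in $0\le y\le n^{1/6}$. For each sufficiently small fixed $x>0$ and all large $n$, we have $Pr(X_{n+1}\ge x)\asymp n^{-1/2}e^{-nI(x)}$. In particular, $n^{-1}\log Pr(X_{n+1}\ge x)\to-I(x)$.*

A distribution is non-lattice if its characteristic function has modulus less than one except at the origin.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, $\varepsilon$ can be chosen so that the following holds. If $0<x\le\varepsilon$ and $G(\cdot;x)$ is non-lattice, then as $n\to\infty$*
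$$Pr(X_{n+1}\ge x)\sim\frac1{I'(x)}\sqrt{\frac{I''(x)}{2\pi n}}\,\exp\Big\{-nI(x)+\frac12\int_0^x\Big(I''H_\theta+\frac{H_{xx}}{I''H_\theta}\Big)du\Big\}.$$
*In the integral, $I''$ is evaluated at $u$ and the derivatives of $H$ at $(u,I'(u))$.*

To prove both theorems we tilt the process so that it follows the curve $\chi$. Apart from the usual terminal factor, the likelihood ratio contains a random weight which depends on the whole path. We shall show that the bound of order $n^{-1/2}$ survives this weight.

Below, $m$ is a large fixed integer, $\varepsilon$ is sufficiently small, $n\ge m$, and $0\le x\le\varepsilon$. Constants are independent of $n$ and $x$. For $m\le k\le n+1$ put
$$x_k=\chi\Big(\log\frac k{n+1}\Big),\qquad\theta_k=I'(x_k),\qquad D_k=X_k-x_k .$$
Then $x_{n+1}=x$ and $x_k\asymp\theta_k\asymp x(k/n)^{\lambda-1}$. By (2.2),
$$\sum_{k=m}^n\frac{\theta_k}k\Big(\frac n{n-k+1}\Big)^r\le Cx,\qquad 0\le r\le\tfrac34 .\tag{4.7}$$
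The first two derivatives of $\chi$ and $\vartheta$ are $O(\chi)$, so (4.6) gives
$$\begin{aligned}k(x_{k+1}-x_k)&=H_\theta(x_k,\theta_k)+O(\theta_k/k),\\ k\theta_k-(k-1)\theta_{k-1}&=-H_x(x_k,\theta_k)+O(\theta_k/k).\end{aligned}\tag{4.8}$$

Let $\mathcal F_k$ be generated by $X_m,\dots,X_k$. Define a new Markov law $\tilde P$, with expectation $\tilde E$, as follows. The distribution of $X_m$ is unchanged, and for $m\le k\le n$ the conditional distribution of $Y_k$ is
$$\exp\{-a\theta_ky-H(X_k,\theta_k)\}\,G(dy;X_k).$$
Put $c_m=m\theta_m$ and $c_k=k\theta_k-(k-1)\theta_{k-1}$ for $k>m$, and let
$$q_k=H(X_k,\theta_k)-H(x_k,\theta_k)+c_kD_k,\qquad Q_j=\sum_{k=m}^jq_k,$$
$$S_n=\sum_{k=m}^n\big[k\theta_k(x_{k+1}-x_k)+I(x_k)\big],\qquad\nu_j(B)=\tilde E\big[e^{Q_j};\sqrt jD_{j+1}\in B\big].$$
Since $-aY_k=k(X_{k+1}-X_k)$ and $H(x_k,\theta_k)=-I(x_k)$, summation by parts shows that $dP/d\tilde P=\exp(-S_n-n\theta_nD_{n+1}+Q_n)$. Hence
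$$Pr(X_{n+1}\ge x)=e^{-S_n}\int_{[0,\infty)}e^{-\sqrt n\theta_ny}\,\nu_n(dy).\tag{4.9}$$
By Taylor's formula and telescoping, there are $x_k^*\in[x_k,x_{k+1}]$ with
$$S_n=nI(x)-(m-1)I(x_m)-\frac12\sum_{k=m}^nkI''(x_k^*)(x_{k+1}-x_k)^2=nI(x)+O(x^2).\tag{4.10}$$

We next describe the tilted process. Put $\xi_k=-aY_k-H_\theta(X_k,\theta_k)$ and $\lambda_k=-H_{x\theta}(x_k,\theta_k)$. Define $\Gamma_k$ by
$$H_\theta(X_k,\theta_k)-H_\theta(x_k,\theta_k)=-\Gamma_kD_k,$$
with $\Gamma_k=\lambda_k$ when $D_k=0$. By (4.8),
$$D_{k+1}=(1-\Gamma_k/k)D_k+(e_k+\xi_k)/k,\tag{4.11}$$
where the $e_k$ are non-random and $|e_k|\le C/k$. With $\gamma=(1+a\gamma_1)/2>1$, we claim that
$$\gamma\le\Gamma_k\le2a\gamma_2,\qquad|\Gamma_k-\lambda_k|\le C|D_k|,\qquad|q_k|\le C\theta_k\big(\min(D_k^2,|D_k|)+1/k\big).\tag{4.12}$$

Fix a small $\eta>0$, and then take $\varepsilon$ much smaller than $\eta$. If $|D_k|\le\eta$, the first two claims follow from (4.3) and $-H_{x\theta}(0,0)=\lambda\in[a\gamma_1,a\gamma_2]$. The third follows from (4.8), $H_{xx}=O(|\theta|)$ and $|D_k|/k\le D_k^2+1/k$; for $k=m$ we use the fact that $m$ is fixed. If $|D_k|>\eta$, then (4.4) gives $\Gamma_k=a\mu(X_k)/X_k+O(\varepsilon/\eta)$ and $|q_k|\le C\theta_k|D_k|$. This proves (4.12).

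Under $\tilde P$ the $\xi_k$ are martingale differences, and $\tilde E(e^{c|\xi_k|}\mid\mathcal F_k)\le C$ by (4.2). Let $F_k^0$ be the conditional distribution of $\xi_k$ at the state $X_k=x_k$. Its variance is $\sigma_k^2=H_{\theta\theta}(x_k,\theta_k)=a^2\sigma^2+O(x)$.

The conditional distribution of $\xi_k$ is $|D_k|$-close to $F_k^0$, with $\delta=1$ and a fixed $K$. Indeed, its second and third moments are $H_{\theta\theta}$ and $H_{\theta\theta\theta}$ at $(X_k,\theta_k)$. So for $|D_k|\le\eta$ the characteristic functions differ by at most
$$C(t^2|D_k|+|t|^3|D_k|+t^4)\le C(t^2|D_k|+t^4).$$
For $|D_k|>\eta$ the bound $Ct^2$ suffices.

**Lemma 4.2.** *Put $B_k=1+kD_k^2$. Each moment of $B_k$ under $\tilde P$ is bounded uniformly in $k,n,x$. Moreover, with $Q_{m-1}=0$,*
$$\tilde E\exp\Big(4\sum_{k=m}^n|q_k|\Big)\le C,\qquad\tilde E\big[|e^{Q_k}-e^{Q_{k-1}}|B_k\big]\le C\theta_k/k.\tag{4.13}$$

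*Proof.* Let $\psi(u)=\sqrt{1+u^2}-1$ and $V_k=k\psi(D_k)$. The function $\psi$ is convex and comparable to $\min(u^2,|u|)$. It satisfies $|\psi'|\le1$, $\psi''\le1$ and $\psi'^2\le2\psi$. Put $d=(1-\Gamma_k/k)D_k$ and $A=V_{k+1}-(k+1)\psi(d)$. By (4.11),
$$|A|\le2|e_k+\xi_k|,\qquad\big|A-(1+1/k)\psi'(d)(e_k+\xi_k)\big|\le(e_k+\xi_k)^2/k.$$
So for small $b>0$,
$$\tilde E(A\mid\mathcal F_k)\le C/k,\qquad \tilde E(A^2e^{b|A|}\mid\mathcal F_k)\le C(\psi(d)+1/k).$$
Use $e^u\le1+u+u^2e^{|u|}$ and $\psi(d)\le(1-\gamma/k)\psi(D_k)$ to obtain
$$\tilde E(e^{bV_{k+1}}\mid\mathcal F_k)\le\exp\{b(k+1+Cb)\psi(d)+C/k\}\le\exp\{b(1-p/k)V_k+C/k\},$$
where $p=\gamma-1-Cb$ is positive for small $b$.

By Jensen's inequality, $y_k=\log\tilde Ee^{bV_k}$ satisfies $y_{k+1}\le(1-p/k)y_k+C/k$. For small $b$, (1.2) and (4.2) give $y_m\le C$. Thus $\tilde Ee^{bV_k}\le C$, by (2.3) with $r=0$.

Now $B_k\le C(1+V_k)^2$, which gives the first assertion. Also $|q_k|\le C(\theta_k/k)(1+V_k)$, and $\sum\theta_k/k\le C\varepsilon$. Jensen's inequality, with weights proportional to $\theta_k/k$, gives the first bound in (4.13) when $\varepsilon$ is small. The second follows from $|e^{Q_k}-e^{Q_{k-1}}|\le|q_k|\exp\sum_i|q_i|$ and the Schwarz inequality. $\square$

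Put $\pi_i=\prod_{l=i+1}^n(1-\lambda_l/l)$. Since $\lambda_l=\lambda+O(\theta_l)$, (4.7) gives $\pi_i=\beta_{ni}e^{O(x)}$. For $m\le k\le n$, let $g_k$ be the random normal density with
$$\text{mean}\quad\sqrt n\,\pi_{k-1}D_k\qquad\text{and variance}\quad n\sum_{i=k}^n\frac{\pi_i^2\sigma_i^2}{i^2}\asymp\frac{n-k+1}n.\tag{4.14}$$

**Lemma 4.3.** *For $m\le k\le n$,*
$$\sup_y\Big|\tilde P(\sqrt nD_{n+1}\le y\mid\mathcal F_k)-\int_{-\infty}^yg_k\Big|\le\frac{CB_k}{\sqrt{n-k+1}}.$$

*Proof.* Condition on $\mathcal F_k$ throughout, and put $N=n-k+1$. From (4.11) we have $\tilde ED_{i+1}^2\le(1-\gamma/i)\tilde ED_i^2+C/i^2$. Hence $\tilde ED_i^2\le CB_k/i$ for $i\ge k$, by (2.3).

Let $U_i=nN^{-1/2}(\pi_{i-1}D_i-\pi_{k-1}D_k)$. Then $U_k=0$ and $U_{i+1}=U_i+r_i+w_i\xi_i$, where
$$w_i=\frac{n\pi_i}{i\sqrt N}\asymp N^{-1/2}(i/n)^{\lambda-1},\qquad r_i=w_i\big((\lambda_i-\Gamma_i)D_i+e_i\big).$$
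We have $\max w_i\le CN^{-1/2}$, $\sum w_i^2\asymp1$ and $\tau_i^2\ge c(n-i+1)/N$. By (4.12) and (2.2),
$$\sum_i\tau_i^{-1}\tilde E|r_i|\le CB_k\sum_i(i/n)^{\lambda-1}i^{-1}(n-i+1)^{-1/2}\le CB_kn^{-1/2}.$$
Considering $k>n/2$ and $k\le n/2$ separately, we also have
$$\sum_iw_i^2\|D_i\|_2\tau_i^{-15/8}\le CB_kN^{-1/16}\sum_{i=k}^ni^{-1/2}(n-i+1)^{-15/16}\le CB_kn^{-1/2}.$$
Lemma 2.2 therefore applies with $w=CB_kN^{-1/2}$. $\square$

Let $\phi_\alpha$ denote the normal density with mean $0$ and variance $\alpha$.

**Lemma 4.4.** *There is a function $p_n$ for which*
$$\sup_y\Big|\nu_n(-\infty,y]-\int_{-\infty}^yp_n\Big|\le Cn^{-1/2},$$
$$\|p_n-\phi_\alpha\|_1+\|p_n-\phi_\alpha\|_\infty\le C(x+n^{-1/2}),\qquad|p_n(y)-p_n(y')|\le C|y-y'|^{1/2}.$$

*Proof.* Write $e^{Q_n}=1+\sum_{k=m}^nA_k$, where $A_k=e^{Q_k}-e^{Q_{k-1}}$ is $\mathcal F_k$-measurable. Put
$$p_n=\tilde Eg_m+\sum_{k=m}^n\tilde E(A_kg_k).$$
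In the definition of $\nu_n$, condition the term $1$ on $\mathcal F_m$ and the term $A_k$ on $\mathcal F_k$. By Lemma 4.3, (4.13) and (4.7), the first quantity to be estimated is at most
$$Cn^{-1/2}+C\sum_k(\theta_k/k)(n-k+1)^{-1/2}\le Cn^{-1/2}.$$

By (4.14), the $L^1$ norm, the supremum norm and the Hölder-$\frac12$ seminorm of $g_k$ are at most $C(n/(n-k+1))^r$, with $r=0,\frac12,\frac34$ respectively. By (4.13) and (4.7), all three are $O(x)$ for $\sum\tilde E(A_kg_k)$. Finally, $g_m$ has variance $\alpha+O(x+n^{-1/2})$ by (2.1), and the expected absolute value of its mean is $O(n^{1/2-\lambda})$. The remaining assertions follow. $\square$

*Proof of Theorem 4.1.* The case $n<m$ is covered by enlarging $C$. Put $M(z)=e^{z^2/2}(1-\Phi(z))$. For $z\ge0$ we have $M(z)\asymp(1+z)^{-1}$ and $|M'(z)|\le C(1+z)^{-2}$.

The function $e^{-\sqrt n\theta_ny}1\{y\ge0\}$ has total variation at most $2$. So replacing $\nu_n$ by $p_n$ changes the integral in (4.9) by $O(n^{-1/2})$. Since $\theta_n\asymp x$, replacing $p_n$ by $\phi_\alpha$ changes it by at most
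$$\frac{C(x+n^{-1/2})}{1+x\sqrt n}=Cn^{-1/2}.$$
The integral thus equals $M(\sqrt{n\alpha}\,\theta_n)+O(n^{-1/2})$.

Let $z=\sqrt{2nI(x)}$. Both $z$ and $\sqrt{n\alpha}\,\theta_n$ are $\asymp x\sqrt n$, and they differ by $O(z(x+1/n))$. Hence the integral is $M(z)(1+O(x+n^{-1/2}))$. The theorem follows from (4.9) and (4.10). $\square$

*Proof of Theorem 4.2.* Now $x>0$ is fixed. By (4.8), the sum in (4.10) is asymptotically a Riemann sum, and
$$S_n-nI(x)\to-\frac12\int_0^xI''H_\theta\,du.\tag{4.15}$$
Replacing $(n,x)$ by $(j,x_{j+1})$, where $m\le j\le n$, does not alter the tilted process up to time $j+1$. So Lemmas 4.3 and 4.4 hold with any such $j$ in place of $n$. Fix an integer $L\ge1$ and let $j=n-L$. We first find the weak limit of $\nu_j$, and then use the last $L$ steps to obtain a local limit.

*The weak limit.* Evaluate derivatives of $H$ at $(\chi(s),\vartheta(s))$. With $W$ a two-sided Brownian motion, define for $s\le0$
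$$y(s)=\int_{-\infty}^s\exp\Big\{\int_u^s(\tfrac12+H_{x\theta})\Big\}H_{\theta\theta}^{1/2}\,dW(u),\qquad Q(s)=\frac12\int_{-\infty}^sH_{xx}\,y^2du .$$
The products and sums in (4.14) converge to the corresponding exponentials and integrals. Lemma 4.3 and the Markov property therefore show that the finite-dimensional distributions of $\sqrt iD_{i+1}$, $i=\lfloor je^s\rfloor$, converge to those of $y(s)$.

The terms of $Q_j$ with $k\le ne^{-T}$ have total $L^1$ norm $O(e^{-(\lambda-1)T})$. For the other terms,
$$q_k=\tfrac12H_{xx}(x_k,\theta_k)D_k^2+O(|D_k|^3+|D_k|/k),$$
and by Lemma 4.2 the sum of the remainders tends to zero in $L^1$. Also, (4.11) gives $\tilde E(D_i-D_k)^2\le C(i-k)/k^2$ for $k\le i\le2k$. Thus, for large $n$, $Q_j$ is approximated in $L^1$ to any prescribed accuracy by a Riemann sum with a fixed number of terms. It follows that $(Q_j,\sqrt jD_{j+1})$ converges in law to $(Q(0),y(0))$. By (4.13), $\nu_j$ converges weakly to the measure $E[e^{Q(0)};y(0)\in\cdot\,]$.

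To identify this measure, note that $Ey(s)^2\le C$ and $\int_{-\infty}^0|H_{xx}|\,ds\le C\varepsilon$. Hence $Ee^{4|Q(s)|}\le C$ by Jensen's inequality. Put
$$R(s)=Ee^{Q(s)},\qquad\Sigma(s)=E[e^{Q(s)}y(s)^2]/R(s).$$
A centered Gaussian law remains centered Gaussian when it is weighted by the exponential of a quadratic form and normalized. So $E[e^{Q(s)}y(s)^4]=3R\Sigma^2$, and Itô's formula gives
$$R'=\tfrac12H_{xx}\Sigma R,\qquad\Sigma'=H_{\theta\theta}+(1+2H_{x\theta})\Sigma+H_{xx}\Sigma^2 .$$

Differentiating (4.5) twice gives
$$I'''H_\theta+H_{\theta\theta}(I'')^2+(1+2H_{x\theta})I''+H_{xx}=0.$$
Therefore $1/I''(\chi(s))$ solves the same equation as $\Sigma$. The difference of these two solutions is bounded, and it satisfies a homogeneous linear equation whose coefficient tends to $1-2\lambda<0$ as $s\to-\infty$. It must vanish identically. Since $R(-\infty)=1$ and $du=H_\theta\,ds$ for $u=\chi(s)$, the limit of $\nu_j$ has a continuous density whose value at $0$ is
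$$p=\sqrt{\frac{I''(x)}{2\pi}}\exp\Big\{\frac12\int_0^x\frac{H_{xx}}{I''H_\theta}du\Big\}.$$
The functions $p_j$ of Lemma 4.4 are equicontinuous, so they converge to this density locally uniformly.

*The local limit.* Let $f$ be $C^1$ with $|f(u)|+|f'(u)|=O((1+u^2)^{-1})$. We claim that
$$\sqrt n\,\tilde E[e^{Q_n}f(nD_{n+1})]\to p\int f.\tag{4.16}$$
By (4.13), replacing $Q_n$ by $Q_j$ changes the left side by $O(Ln^{-1/2})$. After this replacement it equals $\int f_n\,d\Lambda_n$, where
$$\Lambda_n(B)=\sqrt n\,\tilde E[e^{Q_j};nD_{j+1}\in B],\qquad f_n(u)=\tilde E[f(nD_{n+1})\mid nD_{j+1}=u].$$
By Lemma 4.4, the $\Lambda_n$-measures of unit intervals are uniformly bounded. By that lemma and the convergence of $p_j$, every vague limit point $\Lambda$ of $\Lambda_n$ satisfies
$$|\Lambda(u,u']-p(u'-u)|\le C,\qquad u<u',\tag{4.17}$$
with $C$ independent of $L$.

Let $F^*$ be the distribution whose cumulant generating function is $H(x,\theta+t)-H(x,\theta)-tH_\theta(x,\theta)$, where $\theta=I'(x)$. It is an affine image of a tilt of $G(\cdot;x)$, and so it is non-lattice. Let $T_L$ be a sum of $L$ independent variables with this distribution. By the continuity of $H$ and $H_\theta$, the conditional law of $\xi_k$ tends weakly to $F^*$ as $(X_k,\theta_k)\to(x,\theta)$. Hence, by (4.11), $f_n(u)\to f^L(u)=Ef(u+T_L)$ locally uniformly.

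For large $n$, (4.11) also expresses $nD_{n+1}$ as $u$ times a factor in $[\frac12,1]$, plus a variable whose second moment is at most a constant $C_L$. Thus $|f_n(u)|\le C_{L,f}/(1+u^2)$. It follows that every limit point of $\int f_n\,d\Lambda_n$ has the form $\int f^Ld\Lambda$. By (4.17) and integration by parts,
$$\Big|\int f^Ld\Lambda-p\int f\Big|\le C\,\|Ef'(\cdot+T_L)\|_1 .$$

The right side tends to zero as $L\to\infty$. In fact $\|Eg(\cdot+T_L)\|_1\to0$ for every integrable $g$ with integral zero. If $\hat g$ is smooth and has compact support not containing $0$, this follows from the inequality $\|g\|_1\le C(\|\hat g\|_2+\|(\hat g)'\|_2)$ applied to $Eg(\cdot+T_L)$, because $\sup|\hat F^*|<1$ on that support. Such functions are dense among the integrable functions with integral zero, and averaging does not increase the $L^1$ norm. This proves (4.16).

Since $\theta_n\to I'(x)$, the functions $e^{-\theta_nu}1\{u\ge0\}$ lie, for large $n$, between two admissible functions $f$ whose integrals are as near to $1/I'(x)$ as we please. So the integral in (4.9) is asymptotic to $p/(\sqrt n\,I'(x))$. Together with (4.15), this proves the theorem. $\square$

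Two comments on scope are in order. First, $-X_n$ is an RMP which satisfies the same hypotheses, with rate function $I(-x)$. All results of this section therefore have counterparts for the lower tail studied in [18].

Second, (4.1) cannot be weakened to the condition $a\gamma_1>\frac12$ of Section 3. Take $\mu(x)=\beta x$ with $\lambda<1$, $X_1=0$, and independent two-sided exponential errors. A single large first error then gives $Pr(X_{n+1}\ge x)\ge c\exp(-Cn^\lambda)$. The boundary case $a\gamma_1=1$, which Woodroofe's upper bound allows, is not covered by Theorems 4.1 and 4.2, and neither are deviations larger than $\varepsilon$.

## References

1. Bahadur, R. R., Rao, R. R.: On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015-1027 (1960).
2. Bhattacharya, R. N., Rao, R. R.: *Normal approximation and asymptotic expansions.* Wiley 1976.
3. Bolthausen, E.: Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**, 672-688 (1982).
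4. Chen, P., Jiang, H., Lu, J., Wang, J.: Normalized and self-normalized Cramér-type moderate deviations for stochastic gradient descent. arXiv:2612.07081 (2026).
5. Chung, K. L.: On a stochastic approximation method. *Ann. Math. Statist.* **25**, 463-483 (1954).
6. Day, M. V., Darden, T. A.: Some regularity results on the Ventcel-Freidlin quasi-potential function. *Appl. Math. Optim.* **13**, 259-282 (1985).
7. Dippon, J.: Edgeworth expansions for stochastic approximation theory. *Math. Methods Statist.* **17**, 44-65 (2008).
8. Dupuis, P., Kushner, H. J.: Stochastic approximations via large deviations: asymptotic properties. *SIAM J. Control Optim.* **23**, 675-696 (1985).
9. Fan, X., Shao, Q.-M.: Cramér's moderate deviations for martingales with applications. arXiv:2204.02562 (2022).
10. Franchini, S.: Large deviations for generalized Polya urns with arbitrary urn function. *Stochastic Process. Appl.* **127**, 3372-3411 (2017).
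11. Haque, S. U., Wang, Z., Zhang, Z., Maguluri, S. T.: How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906 (2026).
12. Hartman, P.: *Ordinary differential equations.* Wiley 1964.
13. Hult, H., Lindhe, A., Nyquist, P., Wu, G.-J.: A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529 (2025).
14. Kong, S. T., Srikant, R.: Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445 (2026).
15. Petrov, V. V.: *Sums of independent random variables.* Springer 1975.
16. Renz, J.: A note on exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **24**, 1616-1637 (1996).
17. Robbins, H., Monro, S.: A stochastic approximation method. *Ann. Math. Statist.* **22**, 400-407 (1951).
18. Woodroofe, M.: Normal approximation and large deviations for the Robbins-Monro process. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **21**, 329-338 (1972).
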